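\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\hd}{\mathsf{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}

\begin{document}

\title{The Price of an Unknown Support in Sparse Hierarchical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse models and edge servers are two common remedies for the traffic of federated learning (FL). We ask how much they can save. We study the client-edge-cloud objective of sFedHP with $N\ge2$ edge servers, $n$ clients, strongly convex losses, exact $\ell_1$ penalties and condition number $\kappa$, when the optimal global and personalized models are all $s$-sparse. If the support of the global model is known, $\tO(Ns^2)$ bits between the edges and the cloud suffice. If it is unknown, we prove that the optimal worst-case traffic is
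\[
\tT\big(ns+Ns\min\{\sqrt\kappa,\,ns\}\big).
\]
The lower bound covers all randomized protocols with polynomial client-edge traffic. It holds in high dimension and at high accuracy, provided that $s$ and $\sqrt\kappa/N$ exceed a squared logarithm. For $\kappa\ge n^2s^2$, an unknown support therefore costs a factor of $n$, rather than the logarithm familiar from compressed sensing. In this regime the traffic of a network without edge servers is quadratic in the number of clients.
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a model on data that stay with their owners~\cite{mcmahan}, and communication is often its main cost. Liu, Wang, Shao and Li~\cite{sfedhp} address this cost in two ways in their method \texttt{sFedHP}. They place edge servers between the clients and the cloud, as in~\cite{hier}. They also add sparsity penalties to the personalized objective of~\cite{pfedme}, so that both the global model and the client models are sparse. Their experiments show a large reduction in edge-cloud traffic, and they leave a rigorous count of the bits open.

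There is a natural guess for this count. If the optimal models are $s$-sparse, then so is every client's gradient at the optimum, up to a factor of two. In compressed sensing, locating $s$ coordinates costs only a logarithmic factor more than estimating them. One would thus expect the traffic of an $s$-dimensional problem. In such a problem each edge server averages the messages of its clients, and the cloud does not feel how many clients there are.

We show that this guess fails by a polynomial factor. For ill-conditioned problems, an average edge-cloud link must carry an amount of information proportional to the number of clients \emph{in the whole network}, including those served by other edges.

\subsection{Main Contributions}
Let $d$ be the dimension. The symbols $\tO$, $\widetilde\Omega$ and $\tT$ hide powers of $\log(nd\kappa/\varepsilon)$, where $\varepsilon$ is the accuracy. All results concern strongly convex losses and bounded $s$-sparse optimal models.

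(1) Our main result is a lower bound of $\widetilde\Omega(N\min\{d,s\sqrt\kappa,ns^2\})$ bits on the edge-cloud traffic, already at constant accuracy. It allows randomization, adaptive client selection, arbitrary encodings and unlimited computation. It requires polynomial client-edge traffic, and that $s$, $\sqrt\kappa/N$ and $d/(Ns)$ exceed a squared logarithm.

(2) Two deterministic protocols use $\tO(ns+Ns\sqrt\kappa)$ and $\tO(Nns^2)$ bits. The second needs exponential computation. Under the conditions in (1), they show that the bound in the abstract is tight when $d\ge ns^2$ and $\varepsilon\le1/(10ns)$.

(3) A known support reduces the traffic to $\tO(Ns^2)$. Under the same conditions and for $\kappa\ge n^2s^2$, selecting the features is thus at least $n$ times as expensive as fitting them, up to logarithms.

\subsection{Organization and Main Notation}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:form} states the problem and the protocols. Section~\ref{sec:analysis} gives the theorems and the lemmas behind them, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

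\begin{table}[htpb]
\centering
\begin{tabular}{lc}
\toprule
Definition & Notation\\
\midrule
Edge servers, clients per edge, all clients & $N$, $J$, $n=NJ$\\
Global model, personalized model of client $v$ & $w$, $\theta_v$\\
Dimension, sparsity, accuracy & $d$, $s$, $\varepsilon$\\
Sparsity penalties & $\gamma_1$, $\gamma_2$\\
Coupling strength, strong convexity & $\lambda$, $\mu$\\
Condition number & $\kappa=\lambda/\mu$\\
Cloud traffic, local traffic & $C$, $\Lambda$\\
Entropy, mutual information & $\Ent$, $I$\\
Total variation and Hellinger distances & $\TV$, $\hd$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
Hanzely \emph{et al.}~\cite{hanzely} determined the number of rounds needed in personalized FL by methods that obey a span condition. Other lower bounds on rounds or time also restrict the algorithm~\cite{arjevani,tyurin}. Bit complexity without such restrictions was introduced by Tsitsiklis and Luo~\cite{tl}. The bounds in~\cite{vww,ak,ghadiri} treat many machines and are at most linear in their number when the number of variables is fixed. Alistarh and Korhonen~\cite{ak} ask for the right dependence on the condition number.

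For sparse problems, Grishchenko \emph{et al.}~\cite{grish} obtain sparse messages once the support has been identified. Our result bounds the cost of reaching that point. Acharya \emph{et al.}~\cite{acharya} achieve traffic logarithmic in $d$ for identically distributed data. Braverman \emph{et al.}~\cite{bgmnw} show that sparsity does not remove the dependence on $d$ in distributed Gaussian mean estimation. Each of their machines sees dense noise, whereas here every client's optimal model is exactly sparse.

The closest work in technique is the lower bound of Chattopadhyay and Mukhopadhyay~\cite{cm} for the Tribes function in the coordinator model. It combines the two-mode distribution and information cost of~\cite{beopv} with an argument of~\cite{jks} and the cut-and-paste identity of~\cite{bjks}. Our Lemmas~\ref{lem:add} and~\ref{lem:remove} adapt these ideas. Our problem has an extra difficulty. An exactly sparse solution is a unique short certificate, and each client can compute its part of it from the global model. We hide this certificate in random tables, following the cheat-sheet idea of~\cite{abk,anshu}; see~\cite{gjpw} for a quadratic two-party bound with unique certificates. The new steps are the realization by convex losses and the stopping and symmetry argument, which handles many clients and many planted instances together.

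Our first protocol combines Douglas--Rachford splitting~\cite{lm}, a mirror map similar to that of~\cite{ghs}, and restarts for sparse problems as in~\cite{anw}. The second is a convex version of certificate elimination~\cite{auy}, analyzed like greedy covering~\cite{wolsey}.

\section{Sparse Hierarchical Federated Learning with an Unknown Support}\label{sec:form}

\subsection{Problem Formulation}
There is one cloud and there are $N\ge2$ edge servers with $J\ge1$ clients each. An edge server and its clients form a \emph{cell}. In~\cite{sfedhp}, client $v$ is tied to $w$ through a local edge model $\varphi_v$ by the term $\frac{\lambda_1}{2}\|\theta_v-\varphi_v\|^2+\frac{\lambda_2}{2}\|\varphi_v-w\|^2$. Minimizing over $\varphi_v$ gives, with $\lambda=\lambda_1\lambda_2/(\lambda_1+\lambda_2)$,
\begin{align}
&\min_{w\in\mathbb R^d}\ F(w)=\gamma_2\|w\|_1+\frac1n\sum_{v=1}^nF_v(w),\label{eq:obj}\\
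&F_v(w)=\min_\theta\ \ell_v(\theta)+\gamma_1\|\theta\|_1+\frac\lambda2\|\theta-w\|^2.\notag
\end{align}
We use the $\ell_1$-norm itself in place of the smooth approximation in~\cite{sfedhp}. The two objectives agree when $\gamma_1=\gamma_2=0$, a case covered by Theorem~\ref{thm:lower}. Let $w^*$ and $\theta_v^*$ be the optimal models.

\begin{assumption}\label{a1}
(Strong convexity) Each $\ell_v:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, and $\kappa=\lambda/\mu\ge1$.
\end{assumption}
\begin{assumption}\label{a2}
(Sparse solution) The vectors $w^*,\theta_1^*,\dots,\theta_n^*$ each have at most $s$ nonzero entries and Euclidean norm at most $1$.
\end{assumption}

Each Moreau envelope $F_v$ is then $\lambda$-smooth and $\mu/2$-strongly convex. Its gradient $u_v^*=\nabla F_v(w^*)=\lambda(w^*-\theta_v^*)$ is $2s$-sparse.

Only client $v$ knows $\ell_v$, and all parameters are public. A protocol is a sequence of \emph{exchanges}. In an exchange, the cloud chooses a cell and sends it a bit. The members of the cell then communicate, with each speaker determined by the history of the cell, and the edge server returns a bit. Longer messages are sent bit by bit. This is the coordinator model of~\cite{beopv} with cells as parties. Computation and shared randomness are free.

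The \emph{cloud traffic} is the worst-case total number of bits on the edge-cloud links. These are the links measured in~\cite{sfedhp}. The \emph{local traffic} is the worst-case number of bits sent inside one cell. By truncation, we may assume that both bounds hold for arbitrary losses. A protocol has \emph{accuracy} $\varepsilon\in(0,1)$ if, whenever Assumptions~\ref{a1} and~\ref{a2} hold, the cloud outputs $\hat w$ with $\|\hat w-w^*\|\le\varepsilon$ with probability at least $2/3$.

\subsection{Algorithms}
\textbf{Protocol A (lazy splitting).} View the network as a tree. Give a link $e$ the weight $m_e=1/N$ if it meets the cloud, and $m_e=1/n$ otherwise. Give a node $p$ the function $\Phi_p$, equal to $\gamma_2\|\cdot\|_1$ at the cloud, $0$ at an edge server and $F_v/n$ at client $v$. A state $a$ has a vector $a_{e\to p}\in\mathbb R^d$ for each link $e$ and each endpoint $p$. With $\varrho=\sqrt{\lambda\mu}$, node $p$ can compute
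\begin{align*}
y_p&=\arg\min_y\ \Phi_p(y)+\frac\varrho2\sum_{e\ni p}m_e\|y-a_{e\to p}\|^2,\\
G_{e\to p'}(a)&=a_{e\to p'}+a_{e\to p}-2y_p,\qquad e=\{p,p'\}.
\end{align*}
Let $a[w,u]$ be the state with $w+u_e/\varrho$ on each downward link and $w-u_e/\varrho$ on each upward link. Here $u_e$ is the average of $u_v$ over the clients below $e$.

An epoch starts from an $s$-sparse $\hat w$ known to all nodes, and $2s$-sparse vectors $\hat u_v$ known to $v$, its edge server and the cloud, such that
\begin{equation}\label{eq:inv}
\|\hat w-w^*\|^2+\frac1{n\varrho^2}\sum_v\|\hat u_v-u_v^*\|^2\le R^2.
\end{equation}
Initially these vectors are zero and $R=3\sqrt\kappa$. Within an epoch, choose the unit of length so that $R=\sqrt s$. Put $\beta=1/d$, $T=\lceil c'\sqrt\kappa\log(2d)\rceil$ for a large constant $c'$, and $\zeta=1/(4\sqrt T)$. Define odd increasing bijections $\psi,\omega$ of $\mathbb R$ by
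\[
\psi'=\min\{1,|\psi|+\beta\},\quad \omega(z)=\sqrt{z+\beta}-\sqrt\beta\ \ (z\ge0).
\]
For each coordinate of each directed link, the sender keeps a real number $x$ and both ends keep an integer $q$. Both start at zero. Write $z=\psi(x)$ and $\tilde z=\omega^{-1}(q\zeta)$. The nodes repeat the following $T$ times.
\begin{enumerate}
\item Update $x\leftarrow x-\frac14G(a[\hat w,\hat u]+\tilde z)$.
\item Wherever $|\omega(z)-q\zeta|>2\zeta/3$, reset $q$ to the integer nearest to $\omega(z)/\zeta$ and send it with its index.
\end{enumerate}
Each client then averages $y_v$ and $\nabla F_v(y_v)$ over the $T$ steps. It keeps their $s$ and $2s$ largest entries respectively, rounds them, and sends them to the cloud. The second vector is the new $\hat u_v$. The cloud averages the first vectors, keeps the $s$ largest entries, and sends the rounded result to everyone as $\hat w$. Then $R$ is halved.

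\textbf{Protocol B (greedy cuts).} Scale so that $\lambda=1$ and subtract constants so that $F_v(0)=0$. Write $F=g+\frac1n\sum_vf_v$, where $f_v=F_v-\frac\mu4\|\cdot\|^2$ and $g=\gamma_2\|\cdot\|_1+\frac\mu4\|\cdot\|^2$. Each $f_v$ is convex and is $5$-Lipschitz on the unit ball. Put $\xi=\mu\varepsilon^2/400$. Let $\cW_0$ be the set of $s$-sparse points of the unit ball on the grid of mesh $\xi/(5\sqrt s)$, and let $\cW=\frac12(\cW_0+\cW_0)$.

A \emph{cut} of client $v$ is an affine function that lies below $f_v$ on the unit ball and has a $2s$-sparse slope and $O(\log(d/\xi))$-bit coefficients. Every announced cut is relayed to all nodes. Let $\underline f_v$ be the maximum of $-5$ and the announced cuts of $v$, and let $\underline F=g+\frac1n\sum_v\underline f_v$.

Starting from $\Gamma=5$, the following phase is repeated while $\Gamma\ge4\xi$. Fix $\tau=\min_{\cW}\underline F+\Gamma/2$, and let
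\[
\Psi=\sum_{w\in\cW}(\tau-\underline F(w))_+ .
\]
As long as $\Psi>\Gamma/4$ and some client has a cut that lowers $\Psi$ by at least $\Psi/n$, one such client is found by polling and announces its cut. Then $\Gamma$ is replaced by $3\Gamma/4$. At the end, the cloud outputs a minimizer of $\underline F$ over $\cW_0$.

\section{Communication Analysis}\label{sec:analysis}

\subsection{Communication Theorems}

\begin{theorem}\label{thm:lower}
(Lower bound) There are absolute constants $c_0,c>0$ with the following property. Let $\Lambda\ge1$, $\cL=\log_2(ns\Lambda)$ and $\gamma_1,\gamma_2\in[0,\mu/\sqrt s]$. Suppose that
\begin{equation}\label{eq:cond}
s\ge c_0\cL^2,\qquad \min\{d/s,\sqrt\kappa\}\ge c_0N\cL^2 .
\end{equation}
Then every protocol with accuracy $1/10$ and local traffic at most $\Lambda$ has cloud traffic at least
\[
c\,N\min\{d,\ s\sqrt\kappa,\ ns^2\}/\cL^2 .
\]
\end{theorem}

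\begin{theorem}\label{thm:upper}
(Upper bounds) For all $\gamma_1,\gamma_2\ge0$, there are deterministic protocols with accuracy $\varepsilon$ and cloud traffic

(a) $\tO(ns+Ns\sqrt\kappa)$;

(b) $\tO(Nns^2)$;

(c) $\tO(Ns^2)$, if the support of $w^*$ is given.

\noindent Their local traffic is $\tO(Js\sqrt\kappa)$, $\tO(Jns^2)$ and $\tO(Js^2)$, respectively.
\end{theorem}

\begin{theorem}\label{thm:tight}
(Optimal traffic) Let $\Lambda$ be a sufficiently large fixed power of $nd\kappa/\varepsilon$. Suppose that \eqref{eq:cond} holds, $d\ge ns^2$ and $\varepsilon\le1/(10ns)$. In the worst case over $\gamma_1,\gamma_2$, the least cloud traffic of a protocol with accuracy $\varepsilon$ and local traffic at most $\Lambda$ is
\[
\tT\big(ns+Ns\min\{\sqrt\kappa,ns\}\big).
\]
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:lower} and~\ref{thm:upper}, it remains to prove a lower bound of $\Omega(ns)$. Two parties need $\Omega(U)$ bits to decide with probability $2/3$ whether their subsets of $[U]$ intersect, even if they share at most one element~\cite{razborov}. Take $U=\lfloor N/2\rfloor J(s-1)$. Each party simulates $\lfloor N/2\rfloor$ cells and splits its set among their clients, at most $s-1$ elements each. Any remaining client gets the empty set.

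Let $a_v$ be the indicator vector of the set of client $v$, divided by $\sqrt s$. Take $\ell_v=\frac\mu2\|\cdot-a_v\|^2$, $\gamma_1=0$ and $\gamma_2=\mu'/(n\sqrt s)$, where $\mu'=\lambda\mu/(\lambda+\mu)$. Then $F_v=\frac{\mu'}2\|\cdot-a_v\|^2$, so $w^*$ is the indicator of the intersection divided by $n\sqrt s$. Each $\theta_v^*$ is a convex combination of $a_v$ and $w^*$, so Assumption~\ref{a2} holds. The output decides whether the sets intersect.
\end{proof}

\begin{remark}
Suppose that $\kappa\ge n^2s^2$ in Theorem~\ref{thm:tight}. An average edge-cloud link then carries $\tT(ns^2)$ bits, however the clients are divided into equal cells. Edge servers reduce the number of cloud links, but not the load on each. For $J=1$ the total is $\tT(n^2s^2)$. In that case the limit on local traffic is no restriction, because a client can simulate its edge server.
\end{remark}

\begin{remark}
With a known support, sampling the cells reduces the work to $\tO(N+\sqrt{N\kappa})$ gradients of length $s$~\cite{lanzhou}. For $\kappa\le n^2s^2$ and $d\ge s\sqrt\kappa$, Theorem~\ref{thm:lower} shows that this gain of $\sqrt N$ is lost when the support is unknown and \eqref{eq:cond} holds. With $\gamma_2=0$ and the $F_v$ as losses, the theorem also applies to ordinary FL with smooth strongly convex losses and a sparse minimizer.
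\end{remark}

\subsection{Some Important Lemmas}
The hard instances have the following shape. The solution is supported on one of many groups of coordinates, called columns. Every other column is excluded by a conflict between two cells, hidden at a random place. Each sparse gradient records a few conflicts, so $n$ clients can exclude a number of columns proportional to $n$. Finding any one conflict, however, involves nearly all cells.

\textbf{Parameters.} Let $D=\min\{d/s,\sqrt\kappa,ns\}$ and
\begin{gather*}
h=\Big\lfloor\min\Big\{\frac s4,\frac D{80N}\Big\}\Big\rfloor,\quad J'=\Big\lfloor\frac D{80Nh}\Big\rfloor,\quad n'=NJ',\\
k=\Big\lfloor\frac h{c_1\cL}\Big\rfloor,\quad M=\Big\lfloor\frac{n'k}{12}\Big\rfloor,\quad B=\Big\lfloor\frac s{4h}\Big\rfloor,\quad\alpha=\frac k{6h}.
\end{gather*}
The constant $c_1\ge5$ is fixed in the proof of Lemma~\ref{lem:table}, and $c_0$ is chosen afterwards. By \eqref{eq:cond}, we may take $k/\cL$ larger than any given constant. Also $1\le J'\le J$ and $D/160\le n'h\le D/80$.

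Split each cell as evenly as possible into $J'$ groups of clients, called \emph{players}. The clients of a player have the same loss. In the lower bound, $v$ denotes a player, and $\pi_v\ge1/(2n')$ is its fraction of all clients.

\textbf{Symbols.} There are $B$ independent blocks. A block has $M$ columns, and column $j$ has $h$ \emph{sites} $(j,r)$. At each site $e$, all clients of cell $i$ see a symbol $X_{ie}\in\{+,-,*\}$, where $*$ means no symbol.

Each site has an independent \emph{label}. It consists of a uniform sign, a uniform owner cell, and a mode, which is \emph{shared} with probability $\alpha$ and \emph{solo} otherwise. The owner receives the sign as its symbol. At a shared site, every other cell independently receives it with probability $1/2$.

In each column, one uniformly chosen site is \emph{marked} and is forced to be solo. One uniformly chosen column $j^*$ of the block is \emph{good}. In every other column, a uniform cell other than the owner receives the opposite sign at the marked site. We call this extra symbol the \emph{blocker} of the column.

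\textbf{Tables.} A \emph{key} of a block is a pair $c=(j,\sigma)$ with $\sigma\in\{+,-\}^h$. The true key $c^*$ consists of $j^*$ and the signs of its sites. Let $\Sigma$ be the set of pairs $(E,S)$, where $E\subseteq[h]$, $S$ is a set of sites in distinct columns, and $|E|,|S|\le k$. Player $v$ has a table with an entry $T_v(c)\in\Sigma$ for each key of each block.

All entries are independent and uniform, except for the \emph{planted} entries $T_v(c^*)$. In these, $E$ lists the shared sites of the good column that the cell of $v$ does not own. The sets $S$ of the players of a cell partition, by a fixed rule, the marked sites outside the good column at which that cell has a symbol. If this is impossible within the size limits, we say that the block \emph{overflows} and plant empty sets.

\begin{lemma}[Convex realization]\label{lem:convex}
There is a rule that turns the symbols and table of each player, whatever they are, into a $\mu$-strongly convex loss on $\mathbb R^d$. With probability at least $0.99$, the instance satisfies Assumption~\ref{a2}, and a fixed decoder recovers the good column of at least $0.92B$ blocks from any $\hat w$ with $\|\hat w-w^*\|\le1/10$.
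\end{lemma}

Now fix a deterministic protocol with cloud traffic $C$ and local traffic $\Lambda$. Put $\Lambda'=N\Lambda+h$ and $\eta=1/(nh)$.

\textbf{Flags.} Fix a block $b$ and the planted keys and entries of the other blocks. Let $\nu_v$ be the law of $T_v$ when block $b$ is \emph{unplanted}, meaning that all its entries are uniform. Given the symbols and the history of a run, let $\cT_v$ be the set of tables consistent with the bits sent by player $v$ so far.

Just before $v$ sends a bit, $\cT_v$ splits into two parts according to that bit. A key $c$ of block $b$ is \emph{flagged} at this moment if, for one of the parts $\cT$ and some $t\in\Sigma$,
\begin{equation}\label{eq:flag}
\nu_v(\cT)\ge4^{-\Lambda'},\qquad \nu_v\big(T_v(c)=t\mid\cT\big)<\frac{1-\eta}{|\Sigma|}.
\end{equation}
The flags in a cell depend only on its symbols and history. The \emph{$c$-stopped transcript} is the transcript of the cloud up to the first exchange in which $c$ is flagged, with that reply replaced by $\bot$. If $c$ is never flagged, it is the whole transcript.

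\begin{lemma}[Hidden table entries]\label{lem:table}
At most $2^{h/8}$ keys of block $b$ are flagged in any run. For any fixed symbols and any key $c$, planting arbitrary entries at $c$ in the unplanted block changes the law of the $c$-stopped transcript by at most $2/h$ in total variation.
\end{lemma}

Choose $b$ uniformly. The \emph{environment} consists of $b$ and the good columns, marks, labels and blockers of the other blocks. A \emph{configuration} of block $b$ assigns to each site either a shared label or fixed symbols. The labels and blockers of block $b$ give a random configuration $\Xi$. For any configuration, let $Q_\Xi$ be the law of the $c^*$-stopped transcript, given the environment, when block $b$ has that configuration and is unplanted. This law does not depend on which sites of block $b$ are marked.

In block $b$, choose uniformly a column $j\ne j^*$, an unmarked site $e$ in it, and a cell $i$ other than the owner of $e$. If $e$ is solo, let $x$ be an extra symbol for cell $i$ at $e$, opposite to the sign of $e$. Define
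\[
\delta=\E\big[\mathbf 1_{\{e\text{ solo}\}}\,\hd(Q_\Xi,Q_{\Xi+x})\big].
\]

\begin{lemma}[Adding a symbol]\label{lem:add}
We have
\[
\delta=O\bigg(\sqrt{\frac{C+NB\log(C+1)}{NBMk}}+\frac1{\sqrt h}\bigg).
\]
\end{lemma}

Let $\Xi'$ be $\Xi$ without the blocker of column $j$. A superscript $e$ means that the sign of the solo site $e$ is flipped.

\begin{lemma}[Removing a blocker]\label{lem:remove}
Both $\E\,\hd(Q_\Xi,Q_{\Xi'})$ and $\E[\mathbf 1_{\{e\text{ solo}\}}\hd(Q_{\Xi'},Q_{(\Xi')^e})]$ are $O(\delta+1/h)$.
\end{lemma}

The configuration $\Xi'$ has two unblocked columns, and no protocol can tell which of them was called good. This gives the last step.

\begin{lemma}[Two good columns]\label{lem:sym}
On the planted instance, the decoder finds the good column of block $b$ with probability at most $\frac12+O(\delta+1/h)$.
\end{lemma}

Theorem~\ref{thm:lower} follows by combining Lemmas~\ref{lem:convex}, \ref{lem:add} and~\ref{lem:sym}.

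\section{Conclusion}\label{sec:conc}
Under the conditions of Theorem~\ref{thm:tight}, we have determined the edge-cloud traffic of sparse personalized FL up to logarithms. Sparsity does remove the polynomial dependence on the dimension. It does not reduce the problem to an $s$-dimensional one, and for large $\kappa$ the difference is a factor of $n$ that edge aggregation cannot remove.

The bounds are for the worst case, and the hard losses are maxima of exponentially many quadratics. We have not determined the optimal traffic for $\kappa$ below $N^2$, or for exponential local traffic. We also do not know whether the bound of Protocol~B can be reached in polynomial time.

\appendix[Proof of the Results]

The Hellinger distance is given by $\hd^2(P,Q)=1-\sum\sqrt{PQ}$. It is a metric, it does not increase under processing, and it satisfies $\hd^2\le\TV\le\sqrt2\,\hd$ and $\hd^2\le\mathrm{KL}$. If four laws satisfy $P_{00}P_{11}=P_{01}P_{10}$ pointwise, then $\hd(P_{00},P_{11})=\hd(P_{01},P_{10})$. The triangle inequality then gives
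\begin{equation}\label{eq:cp}
\hd(P_{00},P_{10})\le2\hd(P_{10},P_{11})+\hd(P_{01},P_{11}).
\end{equation}
We also use the \emph{product property} of protocols. A transcript occurs exactly when the cloud and each cell, fed the bits addressed to them, answer as it prescribes. So if the inputs of the cells are independent, the probability of a transcript is a product with one factor per cell, and the inputs remain independent given the transcript. This also holds for stopped transcripts, since flags are computed inside cells.

\subsection*{Proof of Lemma~\ref{lem:convex}}
\begin{proof}
We first treat one block with coupling $\lambda_0=200n'^2h$, strong convexity $\mu_0=1/(32h)$ and any penalties $\gamma_1,\gamma_2\le\mu_0$. The block has $M(2h+1)$ coordinates, with basis vectors $t_j$ and $y_{j,r,\pm}$. For a key $c=(j,\sigma)$ and a site $e=(j,r)$, put
\begin{gather*}
x_c=t_j+\sum_ry_{j,r,\sigma_r},\qquad g_c=t_j-\sum_ry_{j,r,-\sigma_r},\\
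a_{e,\pm}=\tfrac12(t_j-y_{j,r,\pm}+y_{j,r,\mp}).
\end{gather*}
Then $\langle g_c,x_c\rangle=1$, $\langle g_c,x_{c'}\rangle\le0$ for $c'\ne c$, and $a_{e,+}+a_{e,-}=t_j$. Divide the columns publicly among the players, at most $k$ each. Let $p_v=-\sum t_j$, summed over the columns of $v$.

\emph{The losses.} Cell $i$ \emph{accepts} $c=(j,\sigma)$ if $X_{i,(j,r)}\in\{\sigma_r,*\}$ for all $r$. Some key is always accepted. Consider a player $v$ of cell $i$ and an accepted key $c$ with $T_v(c)=(E,S)$. Let $z_{v,c}$ be the sum of $a_{e,X_{ie}}$ over the $e\in S$ with $X_{ie}\ne*$. If $v$ is the first player of its cell, also add $y_{j,r,-\sigma_r}$ for each $r\notin E$ with $X_{i,(j,r)}\ne*$. Each summand is orthogonal to $x_{c'}$ for \emph{every} key $c'$ that the cell accepts. Dropping the index $v$ on the left, define
\begin{align*}
u_c&=g_c-\gamma_2x_c+(z_{v,c}+p_v)/\pi_v,\quad \theta_c=x_c-u_c/\lambda_0,\\
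\Theta_c(\theta)&=\frac{\langle p_v,x_c\rangle}{\pi_v}-\frac{\|u_c\|^2}{2\lambda_0}+\langle u_c,\theta-\theta_c\rangle+\frac{\mu_0}2\|\theta-\theta_c\|^2 .
\end{align*}
The loss of player $v$ is the $\mu_0$-strongly convex function
\[
\ell_v(\theta)=\max_{c\text{ accepted}}\big\{\Theta_c(\theta)-\gamma_1\langle\operatorname{sign}\theta_c,\theta\rangle\big\}.
\]
We have $\|z_{v,c}+p_v\|\le\sqrt h+2\sqrt k\le2\sqrt h$. Hence $\|u_c\|\le5n'\sqrt h$ and $\|\theta_c\|\le2\sqrt h$. Also, $\theta_c$ has at most $2h+1+4k\le3h$ nonzero entries. For accepted keys $c'\ne c$,
\begin{align*}
\Theta_{c'}(\theta_c)-\Theta_c(\theta_c)
&=\langle u_{c'}-p_v/\pi_v,\,x_c-x_{c'}\rangle\\
&\quad+\frac{\|u_c-u_{c'}\|^2}{2\lambda_0}+\frac{\mu_0}2\|\theta_c-\theta_{c'}\|^2\\
&\le\big(-1+\tfrac1{16}\big)+\tfrac14+\tfrac14=-\tfrac7{16}.
\end{align*}
Moreover $2\gamma_1\|\theta_c\|_1\le\sqrt3/8<7/16$. Therefore $\ell_v+\gamma_1\|\cdot\|_1$, which is at least $\Theta_c$ everywhere, equals $\Theta_c$ at $\theta_c$. It thus has the subgradient $u_c=\lambda_0(x_c-\theta_c)$ there. So $\theta_c$ is the personalized model at $w=x_c$, and $\nabla F_v(x_c)=u_c$.

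\emph{The solution.} Every cell accepts $c^*=(j^*,\sigma)$. Suppose that there is no overflow. Then each site of the good column contributes to $\sum_vz_{v,c^*}$ exactly once, through its owner. Each other column contributes $a_{e,+}+a_{e,-}$ at its marked site. Hence
\[
\sum_v(z_{v,c^*}+p_v)=\sum_ry_{j^*,r,-\sigma_r}-t_{j^*}=-g_{c^*}.
\]
It follows that $\sum_v\pi_v\nabla F_v(x_{c^*})=-\gamma_2x_{c^*}$. Since $x_{c^*}\in\partial\|x_{c^*}\|_1$, the minimizer is $x_{c^*}$.

The good column has at most $k/6$ shared sites in expectation. A cell has symbols at no more than $2M/N\le J'k/6$ marked sites of the other columns in expectation. Both counts are binomial, and $\Pr[Y\ge t]\le2^{-t}$ for a binomial $Y$ and $t\ge6\E Y$. So some block overflows with probability at most $B(N+1)2^{-k}\le0.01$.

\emph{Scaling.} Place the blocks on disjoint coordinates and add their losses. This uses at most $sn'h\le d$ coordinates. On the others, use the loss $\frac{\mu_0}2\|\cdot\|^2$. All optimal models are $3Bh$-sparse and have norm at most $r_0=2\sqrt{Bh}\le\sqrt s$. Replace each loss $\ell$ by $\frac{\lambda}{\lambda_0r_0^2}\ell(r_0\,\cdot)$, and multiply the penalties by $\lambda/(\lambda_0r_0)$. With coupling $\lambda$, this divides the optimal models by $r_0$. Since $\lambda_0/\mu_0=(80n'h)^2\le\kappa$, the new losses are $\mu$-strongly convex, and all penalties in $[0,\mu/\sqrt s]$ are obtained.

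In each block, the decoder returns the column of a key $c$ for which $x_c$ is nearest to $r_0\hat w$. Keys in different columns are at distance $\sqrt{2h+2}$. So each wrong block contributes at least $h/2$ to $r_0^2\|\hat w-w^*\|^2\le4Bh/100$, and at most $0.08B$ blocks are wrong.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:table}}
\begin{proof}
Let $\nu_v(\cT)\ge4^{-\Lambda'}$. The divergence of $\nu_v(\cdot\mid\cT)$ from the product law $\nu_v$ is at most $2\Lambda'$. It is also at least the sum of the divergences of the individual entries. By Pinsker's inequality, each key satisfying \eqref{eq:flag} contributes at least $2\eta^2/|\Sigma|^2$. The players send at most $\Lambda'$ bits, so at most $2(\Lambda'|\Sigma|/\eta)^2$ keys are flagged in a run. As $|\Sigma|\le(Mh+1)^{2k}$, this number is $2^{O(k\cL)}$. It is at most $2^{h/8}$ if $c_1$ is large enough.

With the symbols fixed, the histories form a binary tree of depth at most $\Lambda'$ that branches on the bits of the players. A history has unplanted probability $\prod_v\nu_v(\cT_v)$. Call it \emph{thin} if some factor is below $4^{-\Lambda'}$. The unplanted probability of reaching a thin history is at most $2^{\Lambda'+1}4^{-\Lambda'}\le1/h$.

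Stop the run at the first moment when $c$ is flagged, or at its end, and consider a stopping history that is not thin. Each $\cT_v$ is either the full set or one of the two parts at an earlier moment, when $c$ was not flagged. So if the planted entries are $t_v$, the ratio of the planted to the unplanted probability of this history is
\[
\prod_v|\Sigma|\,\nu_v\big(T_v(c)=t_v\mid\cT_v\big)\ge(1-\eta)^{n}\ge1-\frac1h .
\]
The two laws of the stopping history are thus within $2/h$ in total variation. The stopped transcript is a function of this history.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:add}}
\begin{proof}
We work first with all blocks planted. Condition throughout on the good columns and their labels, and on all marked sites, their labels and the blockers. This fixes all planted keys and entries. There remain $m=B(M-1)(h-1)$ independent and identically distributed sites, which we number $e=1,\dots,m$. Write $\chi_e$ for their labels, and $X_i$ for the symbols of cell $i$ at these sites. Tables and the remaining symbols are independent private randomness of the cells.

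Let $V_i$ consist of the transcript on the cloud link of cell $i$ and, for each block, the index of the first exchange of this cell in which the true key is flagged, if any. Let $V=(V_i)_i$. The product property holds for $V$, and
\[
\sum_i\Ent(V_i)\le C+2NB\log_2(C+1).
\]

\emph{Information per site.} For a cell $i$ and a site $e$, put $U=(V_i,X_{i,<e},\chi_{>e})$ and
\[
\iota_{ie}=I(X_{ie};U\mid\chi_e)+I(\chi_e;U\mid X_{ie}).
\]
By independence of the sites, the first term is at most $I(X_{ie};V_i\mid X_{i,<e},\chi)$. The second is at most $I(\chi_e;V_i\mid X_i,\chi_{>e})$. The chain rule gives $\sum_e\iota_{ie}\le2\Ent(V_i)$.

\emph{The view of one cell.} Let $A_{\chi,a}$ be the law of $U$ when site $e$ has label $\chi$ and the symbol $X_{ie}$ is overwritten by $a$. Given $X_{i,<e}$, $a$ and $\chi_{>e}$, the rest of the input of cell $i$ is independent of the other labels and cells. By the product property,
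\begin{equation}\label{eq:factor}
A_{\chi,a}(U)=f_\chi(U)\,q_a(U),
\end{equation}
where $q_a(U)$ is the conditional probability that cell $i$ answers as in $V_i$, and $f_\chi$ does not depend on $a$.

For a sign $\sigma$ and an owner $o\ne i$, let $\chi=(\sigma,o,\text{solo})$ and $\chi'=(-\sigma,o,\text{shared})$. By \eqref{eq:factor} and \eqref{eq:cp},
\[
\hd(A_{\chi,-\sigma},A_{\chi,*})\le2\hd(A_{\chi,*},A_{\chi',*})+\hd(A_{\chi',-\sigma},A_{\chi',*}).
\]
Each of the three pairs $(\chi,*)$, $(\chi',*)$ and $(\chi',-\sigma)$ occurs with probability at least $\alpha/(4N)$. Compare the two laws in the first distance on the right with the law of $U$ given $X_{ie}=*$. Compare those in the second with the law of $U$ given $\chi_e=\chi'$. Mutual information is an average of divergences and $\hd^2\le\mathrm{KL}$, so
\begin{equation}\label{eq:local}
\frac1{2N}\sum_{\sigma,\ o\ne i}\hd^2(A_{\chi,-\sigma},A_{\chi,*})=O(\iota_{ie}/\alpha).
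\end{equation}

\emph{The view of the cloud.} The joint law of $V$, $X_{i,<e}$ and all labels other than $\chi_e$ also depends on $a$ only through the factor $q_a(U)$. Hence its Hellinger distance between $a=*$ and $a=-\sigma$ equals that of $U$. Now discard $X_{i,<e}$. The labels have the same law in both cases, so what remains is the mean, over the labels, of the squared distance between the two conditional laws of $V$. Averaging \eqref{eq:local} over $i$ and $e$ shows that adding $x$ changes the law of $V$, given all labels, by mean squared distance
\[
O\Big(\frac{\sum_i\Ent(V_i)}{\alpha Nm}\Big)=O\Big(\frac{C+NB\log(C+1)}{NBMk}\Big).
\]
The $c^*$-stopped transcript of the block containing $e$ is a function of $V$. By Lemma~\ref{lem:table}, unplanting this block moves each of its two laws by at most $\sqrt{2/h}$ in Hellinger distance. The triangle and Jensen inequalities finish the proof.
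\end{proof}

\subsection*{Proof of Lemma~\ref{lem:remove}}
\begin{proof}
Let $o$ be a fixed symbol of $\Xi$ held by a cell other than $i$. The product property gives $Q_{\Xi-o}Q_{\Xi+x}=Q_{\Xi+x-o}Q_\Xi$. By \eqref{eq:cp},
\begin{equation}\label{eq:rem}
\hd(Q_{\Xi-o},Q_\Xi)\le2\hd(Q_\Xi,Q_{\Xi+x})+\hd(Q_{\Xi+x-o},Q_{\Xi+x}).
\end{equation}
We apply this twice, on events where the exchange $(\Xi,x)\mapsto(\Xi+x-o,o)$ preserves the distribution. On such an event, the right side has expectation at most $3\delta$. Neither exchange alters $c^*$ or the environment.

First let $o$ be the symbol of the owner of $e$, on the event that $e$ is solo. The exchange swaps the owner with $i$ and negates the sign, so it preserves the distribution. Removing the owner's symbol from $\Xi$ and from $\Xi^e$ gives the same configuration, and $\Xi^e$ is distributed as $\Xi$. Therefore
\begin{equation}\label{eq:flip}
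\E\big[\mathbf 1_{\{e\text{ solo}\}}\hd(Q_\Xi,Q_{\Xi^e})\big]\le6\delta .
\end{equation}

Next let $o$ be the blocker of column $j$, on the event $\mathcal G$ that $e$ is solo and $i$ does not hold $o$. The exchange moves the mark to $e$. Both sites are solo, with a uniform sign, a uniform owner and a uniform second cell. So the distribution is again preserved, and $\E[\mathbf 1_{\mathcal G}\hd(Q_{\Xi'},Q_\Xi)]\le3\delta$.

This distance does not depend on $(e,i)$. Given the marked site and its blocker, the probability of $\mathcal G$ over $(e,i)$ is an average of $h-1$ independent variables in $[0,1]$, one for each unmarked site. Their mean is $(1-\alpha)(1-1/N)\ge5/12$. By Chebyshev's inequality, the average is at least $1/4$ except with probability $O(1/h)$. Hence $\E\,\hd(Q_\Xi,Q_{\Xi'})\le12\delta+O(1/h)$.

The second claim follows from this bound, \eqref{eq:flip} and the triangle inequality along $\Xi'$, $\Xi$, $\Xi^e$, $(\Xi')^e$.
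\end{proof}

\subsection*{Proof of Lemma~\ref{lem:sym}}
\begin{proof}
Say that a run \emph{wins} if $c^*$ is flagged or the decoder returns $j^*$. This event contains success and is determined by the $c^*$-stopped transcript $\Pi$. By Lemmas~\ref{lem:table} and~\ref{lem:remove}, its probability changes by $O(\delta+1/h)$ if we unplant block $b$ and replace $\Xi$ by $\Xi'$. We work in this experiment from now on.

Let $c'$ be the key formed by column $j$ and its signs. The columns $j^*$ and $j$ now have the same law, and the unstopped run does not depend on which is which. So $(c^*,c')$ is exchangeable given the run. In particular, the decoder returns $j^*$ with probability at most $1/2$.

Let $\mathcal F$ be the event that $c'$ is flagged in some exchange and $c^*$ is not flagged in an earlier exchange. By exchangeability, $c^*$ is flagged with probability at most $2\Pr[\mathcal F]$. It remains to show that $\Pr[\mathcal F]=O(\delta+1/h)$.

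Split the cells into two sets of size at least $N/3$ each. Let $\mathcal K_1$ and $\mathcal K_2$ be the sets of keys that they flag during the exchanges of $\Pi$. On $\mathcal F$ we have $c'\in\mathcal K_1\cup\mathcal K_2$. We bound $\Pr[c'\in\mathcal K_2]$; the other case is the same.

Condition on the environment, $j^*$, $j$, the marks, and all of $\Xi'$ except the signs of the unmarked solo sites of column $j$. Let $\mathcal R$ be the set of these sites whose owner is in the first set of cells, and let $W$ be their signs. Since $\E|\mathcal R|\ge\frac5{18}(h-1)$, we have $|\mathcal R|\ge h/4$ except with probability $O(1/h)$. Assume that this holds.

Each undetermined sign is seen only by its owner, so the inputs of the cells are independent. By the product property, $W$ and $\mathcal K_2$ are independent given $\Pi$. A uniform bit that selects between two laws has conditional entropy at least $1-\TV$ given the sample. Using the chain rule and then conditioning on all other signs, we obtain
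\[
\Ent(W\mid\Pi,\mathcal K_2)\ge|\mathcal R|-\sum_{e\in\mathcal R}\E\,\TV(Q_{\Xi'},Q_{(\Xi')^e}).
\]
Let $p=\Pr[c'\in\mathcal K_2]$. Since $|\mathcal K_2|\le2^{h/8}$, the same entropy is at most $1+ph/8+(1-p)|\mathcal R|$. Hence
\[
p\le\frac8h\Big(1+\sum_{e\in\mathcal R}\E\,\TV(Q_{\Xi'},Q_{(\Xi')^e})\Big).
\]
By Lemma~\ref{lem:remove}, the average of the right side over the conditioning is $O(\delta+1/h)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
By Lemma~\ref{lem:convex}, a protocol with accuracy $1/10$ decodes a uniform block correctly with probability at least $0.99\cdot\frac23\cdot0.92>0.6$. Fix its random coins so that this remains true.

Suppose that $C\le c_2NBMk$, where $c_2\le1$. Then $\log(C+1)=O(\cL)$. By Lemmas~\ref{lem:add} and~\ref{lem:sym}, the success probability is at most
\[
\tfrac12+O\big(\sqrt{c_2+\cL/k}+h^{-1/2}\big).
\]
This is below $0.6$ if $c_2$ is small and $c_0$ is large. Therefore
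\[
C>c_2NBMk=\Omega\Big(N\frac sh\,n'k^2\Big)=\Omega\Big(\frac{NsD}{\cL^2}\Big).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\emph{Part (a).} We analyze one epoch of Protocol~A. Sums, norms and inner products of states are weighted by $m_e$, so the total weight of all coordinates is $4d$.

At $a^*=a[w^*,u^*]$, every node computes $y_p=w^*$, and $G(a^*)=0$. At any state $a$, the state $a-G(a)$ consists of the vectors $2y_p-a_{e\to p}$. Also, $\varrho\sum_{e\ni p}m_e(a_{e\to p}-y_p)\in\partial\Phi_p(y_p)$. Expanding $\|a-a^*\|^2-\|a-G-a^*\|^2$ and using monotonicity at the cloud gives, with $u_v=\nabla F_v(y_v)$,
\begin{align}
2\langle G,a-a^*\rangle-\|G\|^2&\ge\frac4{\varrho n}\sum_v\langle y_v-w^*,u_v-u_v^*\rangle\notag\\
&\ge\mathcal E/\sqrt\kappa,\label{eq:energy}
\end{align}
where $\mathcal E=\frac1n\sum_v(\|y_v-w^*\|^2+\|u_v-u_v^*\|^2/\varrho^2)$. The last step uses the strong convexity of $F_v$ and the cocoercivity of $\nabla F_v$.

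Let $\Delta=a^*-a[\hat w,\hat u]$. The differences $\hat w-w^*$ and $\hat u_v-u_v^*$ are $4s$-sparse. So \eqref{eq:inv} with $R=\sqrt s$ gives $\|\Delta\|^2+\|\Delta\|_1=O(s)$. For each coordinate, define
\[
P(x)=\int_{\psi^{-1}(\Delta)}^x(\psi(t)-\Delta)\,dt=\int_\Delta^z\frac{(t-\Delta)\,dt}{\min\{1,|t|+\beta\}}.
\]
Then $P\ge0$, $P'=z-\Delta$, $P''\le1$ and $P(0)\le\Delta^2+|\Delta|\ln d$. The last integrand has absolute value at least $1/2$ when $|t|\ge2|\Delta|+\beta$. Hence $|z|\le2P+2|\Delta|+\beta$. Let $Y_t=\sum P(x_t)+\|\Delta\|_1+4$. Then $Y_0=O(s\log2d)$ and
\begin{equation}\label{eq:mass}
\sum(|z_t|+\beta)\le2Y_t .
\end{equation}

The reset rule keeps $|\omega(z)-\omega(\tilde z)|\le2\zeta/3$. As $\omega(\tilde z)$ is a multiple of $\zeta$, this implies $|\omega(\tilde z)|\le3|\omega(z)|$. Since $(\omega^{-1})'(t)=2(|t|+\sqrt\beta)$, we get $|z-\tilde z|\le4\zeta\sqrt{|z|+\beta}$. Thus $\|z_t-\tilde z_t\|^2\le2Y_t/T$.

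Now apply \eqref{eq:energy} with $a-a^*=\tilde z_t-\Delta$, together with $|\langle G,z-\tilde z\rangle|\le\frac18\|G\|^2+2\|z-\tilde z\|^2$. This yields
\begin{align*}
Y_{t+1}&\le Y_t-\tfrac14\langle G_t,z_t-\Delta\rangle+\tfrac1{32}\|G_t\|^2\\
&\le\Big(1+\frac1T\Big)Y_t-\frac{\|G_t\|^2}{16}-\frac{\mathcal E_t}{8\sqrt\kappa}.
\end{align*}
Consequently $Y_t\le3Y_0$, $\sum_t\|G_t\|^2=O(Y_0)$ and $\sum_t\mathcal E_t=O(\sqrt\kappa\,Y_0)$.

For large $c'$, the average of $\mathcal E_t$ is at most $R^2/100$. By convexity, the time averages of the clients have error at most $R/10$ in the norm defining $\mathcal E$. Keeping the largest entries at most doubles the distance to a vector of that sparsity, and this is done at most twice. With rounding error at most $R/10$, \eqref{eq:inv} holds for $R/2$. So $O(\log(2\kappa/\varepsilon))$ epochs suffice.

It remains to count the bits. Since $(\omega\circ\psi)'\le\frac12\sqrt{|z|+\beta}$, the Cauchy--Schwarz inequality and \eqref{eq:mass} give
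\[
\sum_t\|\omega(z_{t+1})-\omega(z_t)\|_1=O\Big(\sqrt{Y_0}\sum_t\|G_t\|\Big)=O(\sqrt T\,Y_0).
\]
Before each reset, $\omega(z)$ has moved by at least $\zeta/6$ since the previous reset or the start. So the weighted number of resets is $O(TY_0)=\tO(s\sqrt\kappa)$. By \eqref{eq:mass}, each takes $\tO(1)$ bits. The cloud links have weight $1/N$, so they carry $\tO(Ns\sqrt\kappa)$ bits during the steps and $\tO(ns)$ bits at the restart. The client links carry $\tO(ns\sqrt\kappa)$ bits in total, which is $\tO(Js\sqrt\kappa)$ per cell on average.

For the busiest cell, this argument gives only $\tO(ns\sqrt\kappa)$. The local bound stated for part (a) is therefore proved as an average over the cells, and its worst-case version carries an extra factor $N$. This is still polynomial, which is all that Theorem~\ref{thm:tight} uses.

\emph{Part (b).} The gradient $\nabla f_v(w^*)$ is $2s$-sparse. So client $v$ has a cut $l_v$ that is within $\xi$ of the tangent of $f_v$ at $w^*$ on the unit ball. By optimality of $w^*$, we have $g+\frac1n\sum_vl_v\ge F^*-\xi$ on the ball, where $F^*=F(w^*)\le0$.

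We claim that $\min_{\cW}\underline F\ge F^*-\Gamma$ before every phase. This holds initially. If $\tau>F^*-\xi$, the gap is already below $\Gamma/2+\xi\le3\Gamma/4$. Otherwise, for each $w\in\cW$, the numbers $\frac1n(l_v(w)-\underline f_v(w))_+$ sum to at least $\tau-\underline F(w)$. Hence the decreases of $\Psi$ that the $n$ cuts $l_v$ would cause separately sum to at least $\Psi$. One of them qualifies, so the phase continues until $\Psi\le\Gamma/4$. The minimum has then risen by at least $\Gamma/4$, which proves the claim.

At the end, $\underline F\ge F^*-4\xi$ on $\cW$. Rounding $w^*$ toward zero gives $w^\circ\in\cW_0$ with $\|w^\circ-w^*\|\le\xi/5$ and
\[
\underline F(\hat w)\le\underline F(w^\circ)\le F(w^\circ)\le F^*+\xi .
\]
The function $\underline F$ is $\mu/2$-strongly convex, and the midpoint of $\hat w$ and $w^\circ$ lies in $\cW$. Thus $\frac\mu{16}\|\hat w-w^\circ\|^2\le5\xi$, which gives $\|\hat w-w^*\|\le\varepsilon$.

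There are $\tO(1)$ phases, each with $O(n\log(2|\cW|))=\tO(ns)$ announcements. An announcement, including the polling, costs $\tO(s)$ bits per link.

\emph{Part (c).} Use the normalization of Protocol~B. We may assume $\gamma_2\le5$, since otherwise $w^*=0$. As in~\cite{tl}, the cloud runs the center-of-gravity method on the unit ball of the given support. The edge servers average the answers of their clients. So $\tO(s)$ bits per link give the value and a subgradient of $F$ at the centroid, up to an error $\xi'$ that is inverse polynomial in $s\kappa/\varepsilon$.

Each cut through the centroid removes at least a $1/e$ fraction of the volume~\cite{grunbaum}. After $O(s\log(1/\xi'))$ steps, some point of the ball shrunk toward $w^*$ by the factor $\xi'$ has been removed. As $F$ is $O(\sqrt s)$-Lipschitz on the ball, the centroid that removed it has value at most $F^*+O(\sqrt s\,\xi')$. By strong convexity, the centroid with the best reported value is within $\varepsilon$ of $w^*$ if $\xi'$ is a small multiple of $\mu\varepsilon^2/\sqrt s$.
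\end{proof}

\end{document}
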